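\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}\newcommand{\cH}{\mathcal H}\newcommand{\cC}{\mathcal C}
\newcommand{\X}{\mathbb X}\newcommand{\N}{\mathbb N}\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}\newcommand{\one}{\mathbf 1}\newcommand{\eps}{\epsilon}
\newcommand{\solar}{\mathrm{SOLAR}}\newcommand{\all}{\mathrm{ALL}}
\newcommand{\cs}{\mathrm{CS}}\newcommand{\smv}{\mathrm{SMV}}
\newcommand{\sdv}{\mathrm{SDV}}\newcommand{\afs}{\mathrm{AFS}}
\newcommand{\Reg}{\mathrm{Reg}}\newcommand{\val}{\mathrm{val}}

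\title{Universal Regression with Adversarial Responses\\ and Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the instance processes under which online regression with adversarial responses is universally learnable, for every bounded Borel loss. Blanchard and Jaillet showed that for powers of a metric these processes form one of two classes, and asked what happens for other losses. We show that without symmetry, triangle inequality, continuity or separability of the loss, seven classes arise. Each is identified by properties of the prediction game without instances, and all seven occur for the loss $\one[a\notin y]$. In each case one rule learns the whole class. In one of the seven cases this rule is in general only shown to be universally measurable. For continuous losses on Polish spaces, only four classes are possible. The classification extends to unbounded losses that can be clipped, under empirical integrability. The new lower bounds combine Baire category with a dichotomy for analytic hypergraphs.
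\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
In online regression, a learner sees an instance $X_t$, chooses a prediction $\hat a_t$, and then sees a response $Y_t$ and pays $\ell(\hat a_t,Y_t)$. It is consistent if its long-run average loss is no larger than that of any fixed measurable function of the instance. For i.i.d.\ data this goal goes back to Stone \cite{Sto77}. For general data, the known theory assumes that the loss behaves like a distance between prediction and response. Many common losses do not. Quantile and expectile losses are asymmetric, classification may involve arbitrary costs, and a response may be a set of acceptable answers.

\subsection{Optimistic universal learning}
Following Hanneke \cite{Han21}, we ask two questions. Under which instance processes $\X=(X_t)_{t\ge1}$ is some rule consistent for all responses? Does one rule succeed under all of these processes? Such a rule is called \emph{optimistically universal}.

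\subsection{Related works in universal learning}
For noiseless responses and separable near-metric losses, the learnable processes form the class $\smv$ when the loss is bounded \cite{Bla22,BC22}. They visit finitely many points when it is unbounded \cite{BCH22}. Hanneke \cite{Han22} showed that the smaller class $\cs$ allows arbitrary responses for bounded metric losses.

The closest work is that of Blanchard and Jaillet \cite{BJ23}. For powers of a separable metric, and symmetric losses satisfying a similar inequality, they proved that the processes learnable with adversarial responses form either $\smv$ or $\cs$. The answer depends on a property called F-TiME, and an optimistically universal rule exists in both cases. They left more general losses open. To our knowledge, theirs is still the most general characterization for this problem. Later work changed the feedback to bandit feedback \cite{BHJ22,BHJ23}, where optimistically universal rules can fail to exist, or restricted the comparators in classification \cite{HW24,HW26}.

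\subsection{Related works in online learning and descriptive set theory}
Finite-horizon learnability for general bounded losses and for set-valued responses is studied in \cite{RST23a,RST23b}. Countable unions of learnable classes appear in the non-uniform theory of Lu \cite{Lu23}. Descriptive set theory and universally measurable learners are used in \cite{BHM21}. Our main external tool is Lecomte's infinite-dimensional version \cite{Lec09} of the $\mathbb G_0$ dichotomy of Kechris, Solecki and Todorcevic \cite{KST99}.

\subsection{Contributions}
\subsubsection{Bounded losses}
We extend the classification of \cite{BJ23} to every bounded Borel loss on standard Borel spaces (Theorem~\ref{thm:main}). Their two classes are joined by five others: all processes, no process, and three classes defined through exact repetitions of instances. One measurability proviso remains, in a single case. We remove it for lower semicontinuous losses on compact action spaces, where all seven classes already occur.

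\subsubsection{Unbounded losses}
The same classification holds for empirically integrable responses whenever predictions can be clipped (Theorem~\ref{thm:unbounded}). This covers quantile and expectile regression, as well as powers of metrics. For the latter it also corrects the local F-TiME criterion of \cite{BJ23} (Remark~\ref{rem:ball}).

\subsection{Organization of the paper}
Sections~\ref{sec:setup} and~\ref{sec:results} give the model and the results. Section~\ref{sec:upper} constructs the rules, Section~\ref{sec:lower} gives the matching negative results, and Section~\ref{sec:unbounded} treats unbounded losses. Open questions are in Section~\ref{sec:open}, and full proofs are in the appendices.

\section{Formal setup}\label{sec:setup}

\subsection{Instance, action and response spaces}
The instance space $\cX$ is a separable metric space with its Borel $\sigma$-algebra. Actions and responses lie in nonempty measurable spaces $\cA$ and $\cY$, and $\ell:\cA\times\cY\to[0,\infty)$ is jointly measurable. Bounded losses are scaled to $[0,1]$. Let $\cP$ be the set of probability measures on $\cA$. We identify $a$ with its point mass and put $\ell(p,y)=\int\ell(a,y)\,p(da)$.

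A set or map is \emph{universally measurable} (u.m.) if it is measurable for the completion of every probability measure.

\subsection{Online learning on adversarial responses}
\begin{definition}
A \emph{learning rule} is a sequence of Markov kernels $p_t$ from $\cX^t\times\cY^{t-1}$ to $\cA$. A \emph{mean-estimation rule} $g$ ignores the instances and plays $g(y_{<t})\in\cP$. It is an \emph{$n$-round rule} if it is defined for $t\le n$. Rules are measurable unless they are called u.m.
\end{definition}

We abbreviate $p_t(X_{\le t},Y_{<t})$ to $p_t$. The law of $\X$ is fixed and the responses are adversarial. Formally, there is a filtration such that $X_{\le t},Y_{\le t},\hat a_{<t}$ are $\mathcal F_t$-measurable and $\hat a_t$ has conditional law $p_t$ given $\mathcal F_t$. Thus $Y_t$ may depend on all of $\X$ and on earlier draws, but not on the current draw.

\subsection{Empirically integrable responses}
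Given a measurable $w:\cY\to[0,\infty)$, the responses are \emph{empirically integrable} if almost surely
\[
\tau(M):=\limsup_{T\to\infty}\frac1T\sum_{t\le T}w(Y_t)\one[w(Y_t)>M]\longrightarrow0\qquad(M\to\infty).
\]
The choice $w=\ell(y_0,\cdot)$ gives the condition of \cite{BJ23}. For bounded losses we take $w=0$, so nothing is assumed.

\subsection{Universal consistency}
\begin{definition}
A rule is \emph{universally consistent} under $\X$ if, for all empirically integrable adversarial responses and every measurable $f:\cX\to\cA$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big[\ell(\hat a_t,Y_t)-\ell(f(X_t),Y_t)\big]\le0\quad(a.s.).
\]
$\solar$ is the set of processes that admit such a rule. A rule is \emph{optimistically universal} if it is universally consistent under every $\X\in\solar$.
\end{definition}

For bounded losses, the martingale strong law lets us replace the sum above by
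\[
\Reg_T(f)=\sum_{t\le T}\big[\ell(p_t,Y_t)-\ell(f(X_t),Y_t)\big].
\]
We use the same notation when $f$ takes values in $\cP$. By Fatou's lemma we always mean $\limsup_n\E Z_n\le\E\limsup_n Z_n$, for uniformly bounded $Z_n$.

\section{Main results}\label{sec:results}

Write $\X_{\le T}=\{X_1,\dots,X_T\}$ and $\hat\mu(B)=\limsup_T\frac1T\sum_{t\le T}\one_B(X_t)$. Let $\all$ be the class of all processes. The first two conditions below are from \cite{Han21}.

\medskip\noindent\textbf{Condition CS:} \emph{$\E\hat\mu(B_k)\to0$ for all measurable sets $B_k\downarrow\emptyset$.}

\medskip\noindent\textbf{Condition SMV:} \emph{For each countable measurable partition of $\cX$, almost surely $\X_{\le T}$ meets $o(T)$ cells.}

\medskip\noindent\textbf{Condition SDV} (Sublinear Distinct Visits)\textbf{:} \emph{Almost surely, $|\X_{\le T}|=o(T)$.}

\medskip\noindent\textbf{Condition AFS} (Approximately Finite Support)\textbf{:} \emph{Almost surely, $\hat\mu(\cX\setminus\X_{\le m})\to0$ as $m\to\infty$.}

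\medskip
We have $\cs\subset\smv$ by \cite{Han21}. The inclusions $\sdv\subset\smv$ and $\afs\subset\cs\cap\sdv$ follow directly from the definitions.

The properties of the loss that matter involve no instances. An $n$-round rule $g$ \emph{$\eps$-covers} $q\in\cP$ if
\[
\sum_{t\le n}\big[\ell(g(y_{<t}),y_t)-\ell(q,y_t)\big]\le\eps n\qquad\text{for all }y_1,\dots,y_n\in\cY.
\]
It covers a set if it covers each element. A one-round rule is just an element of $\cP$. The first four properties are required for every $\eps>0$.

\medskip\noindent\textbf{Property D} (Domination)\textbf{:} \emph{A one-round rule $\eps$-covers $\cA$.}

\medskip\noindent\textbf{Property F-TiME} \cite{BJ23}\textbf{:} \emph{For some $n$, an $n$-round rule $\eps$-covers $\cA$.}

\medskip\noindent\textbf{Property CD} (Countable Domination)\textbf{:} \emph{$\cA$ has a countable partition into u.m.\ sets $A_k$, each $\eps$-covered by a one-round rule $g^k$.}

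\medskip\noindent\textbf{Property $\sigma$-F-TiME:} \emph{$\cA$ has a countable partition into u.m.\ sets $A_k$, each $\eps$-covered by a u.m.\ rule $g^k$ with some finite number $n_k$ of rounds.}

\medskip\noindent\textbf{Property ME} (Mean Estimation)\textbf{:} \emph{Some rule $g$ satisfies, for every $a\in\cA$ and every sequence $(y_t)$,}
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big[\ell(g(y_{<t}),y_t)-\ell(a,y_t)\big]\le0.
\]

\noindent\textbf{Question \cite[Section 8]{BJ23}:} Can learnability be characterized for wider families of losses, such as asymmetric ones?

\medskip
Let $\cC(\ell)$ be the class in the \emph{first} row of Table~\ref{tab} whose hypothesis holds.

\begin{table}[h]
\centering
\caption{The seven cases. The last column gives an example for $\cA=[0,1]$ and $\ell(a,y)=\one[a\notin y]$, where responses are nonempty compact subsets of $[0,1]$.}\label{tab}
\medskip
\begin{tabular}{|c|l|c|l|}
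\hline
Row&Hypothesis&$\cC(\ell)$&Response space $\cY$\\\hline\hline
1&D&$\all$&sets containing $0$\\
2&F-TiME and CD&$\smv$&rational singletons\\
3&CD&$\cs$&finite sets of rationals\\
4&F-TiME&$\sdv$&all singletons\\
5&ME and $\sigma$-F-TiME&$\cs\cap\sdv$&finite sets with $|y|\max y\le1$\\
6&ME&$\afs$&all finite sets\\
7&none of the above&$\emptyset$&closed intervals\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $\ell$ be bounded. Suppose that $\cA$ and $\cY$ are standard Borel spaces, or that CD holds. Then $\solar\subset\cC(\ell)$, and a single rule is universally consistent under every process in $\cC(\ell)$. This rule is measurable, except that in row 5 it may be only u.m.

Hence, outside row 5, $\solar=\cC(\ell)$ and an optimistically universal rule exists. The same holds in row 5 if the rules $g^k$ can be chosen Borel.
\end{theorem}

A bounded power of a separable metric on at least two points satisfies CD and fails D. The bounded dichotomy of \cite[Corollary 3.5]{BJ23} is therefore contained in rows 2 and 3. No row can be dropped.

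\begin{proposition}\label{prop:examples}
Each example in Table~\ref{tab} belongs to its row, with Borel rules $g^k$ in row 5. For $\cX=[0,1]$ the seven classes are distinct.
\end{proposition}

Semicontinuity in the action sharpens the theorem. The examples in the table all fall under part (b) of the next result.

\begin{theorem}\label{thm:semi}
Let $\ell$ be bounded.
\begin{enumerate}
\item[(a)] Suppose $\cA$ is Polish and each $\ell(\cdot,y)$ is upper semicontinuous. Then ME implies CD. Thus $\solar$ is $\all$, $\smv$, $\cs$ or $\emptyset$, and an optimistically universal rule exists.
\item[(b)] Suppose $\cA$ is compact metric, $\cY$ is standard Borel, and each $\ell(\cdot,y)$ is lower semicontinuous. Then Theorem~\ref{thm:main} remains true when $\sigma$-F-TiME is defined with Borel rules. Thus $\solar$ is exactly one of the seven classes, and a Borel optimistically universal rule exists.
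\end{enumerate}
\end{theorem}

For unbounded losses we use a version of clipping, a standard device in statistical learning \cite{SC08}. Put $\cY_M=\{w\le M\}$ and assume that $\cY_1\ne\emptyset$. Call $\ell$ \emph{clippable} if there are a constant $C$ and measurable maps $\kappa_M:\cA\to\cA$, $M=1,2,\dots$, such that for all $a$,
\begin{equation}\label{eq:clip}
\ell(\kappa_Ma,y)\le\ell(a,y)\quad(y\in\cY_M),\qquad\ell(\kappa_Ma,y)\le C\max(M,w(y))\quad(y\in\cY).
\end{equation}
Let $\ell_M(a,y)=\ell(\kappa_Ma,y)/(CM)$, a bounded loss on $\cA\times\cY_M$.

\begin{theorem}\label{thm:unbounded}
Let $\ell$ be clippable. Suppose that $\cA$ and $\cY$ are standard Borel, or that every $\ell_M$ satisfies CD. Put $\cC=\bigcap_M\cC(\ell_M)$, which is again one of the seven classes. Then $\solar\subset\cC$, and a single rule is universally consistent under every process in $\cC$. The rule is measurable, except that it may be only u.m.\ if some $\ell_M$ is in row 5.
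\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha\ge1$. In both cases below, an optimistically universal rule exists.
\begin{enumerate}
\item[(a)] Let $\cA=\cY=\mathbb R$, $0<\theta<1$, $\ell(a,y)=\big|\theta-\one[y<a]\big|\,|y-a|^\alpha$ and $w(y)=|y|^\alpha$. Then $\solar=\smv$.
\item[(b)] Let $\cA=\cY$ be a separable metric space with at least two points, $\ell=\rho^\alpha$ and $w=\ell(y_0,\cdot)$. Suppose that for every ball $B$, F-TiME holds with responses in $B$ and actions in all of $\cY$. Then $\solar=\smv$. Otherwise $\solar=\cs$.
\end{enumerate}
\end{corollary}

\section{Optimistically universal learning rules for bounded losses}\label{sec:upper}

The positive results hold on arbitrary measurable spaces.

\begin{theorem}\label{thm:upper}
Let $\ell$ be bounded. Each hypothesis below gives one rule that is universally consistent on the stated class:
\begin{center}
\begin{tabular}{lll}
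(i) D: $\all$;&(ii) F-TiME and CD: $\smv$;&(iii) CD: $\cs$;\\
(iv) F-TiME: $\sdv$;&(v) $\sigma$-F-TiME: $\cs\cap\sdv$;&(vi) ME: $\afs$.
\end{tabular}
\end{center}
More precisely, for each measurable $f$, almost surely $\limsup_T\Reg_T(f)/T\le0$ for all response sequences simultaneously. In (v) the rule is u.m., and it is measurable if the $g^k$ are.
\end{theorem}

Fix a countable algebra $\mathcal B_0$ that generates the Borel sets of $\cX$. Let $\cH$ be the countable set of maps $h:\cX\to\N$ with finite range and level sets in $\mathcal B_0$. To run an $n$-round rule \emph{in blocks at $x$} means to split the visits to $x$ into consecutive groups of $n$ and restart the rule on each group.

For (i)--(v), we build experts indexed by $\eps\in\{1,\frac12,\frac13,\dots\}$ and $h\in\cH$. They use the rules supplied by the hypothesis at tolerance $\eps$.
\begin{itemize}
\item In (i), the expert always plays the covering element of $\cP$.
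\item In (ii), let $g$ be the $n$-round rule from F-TiME and let $K=\lceil n/\eps\rceil$. The expert plays the one-round rule $g^{h(x)}$ on the first $K$ visits to $x$. On the later visits it runs $g$ in blocks at $x$.
\item In (iii)--(v), the expert runs $g^{h(x)}$ in blocks at each $x$. In (iv), every $g^k$ is the rule from F-TiME.
\end{itemize}
The final rule combines the experts by exponential weights. In (vi), it simply runs a separate copy of the ME rule at each instance.

\medskip\noindent\textbf{Proof sketch.} An expert loses to $f$ in two ways: $h(x)$ may name the wrong cell for $f(x)$, and a block may be unfinished. CS controls the first cost and SDV the second. Under SMV, the early visits to each instance behave as under CS, and the later ones leave few unfinished blocks. The approximation by $\cH$ is from \cite{Han21}, and the separation of early from late visits is from \cite{BHJ22}.

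\section{Characterization of learnable processes for bounded losses}\label{sec:lower}

\subsection{Negative results on arbitrary measurable spaces}

\begin{theorem}\label{thm:lower1}
Let $\ell$ be bounded.
(i) If ME fails, then $\solar=\emptyset$.
(ii) If F-TiME fails, then $\solar\subset\cs$.
(iii) If D fails, then $\solar\subset\smv$.
\end{theorem}

\noindent\textbf{Proof sketch.} Part (ii) follows the staged construction of \cite[Theorem 5.8]{BJ23}. There the adversary preserves its gains by responding with the comparator's own prediction, which has no analogue for a general loss. We choose each comparator to be nearly optimal for a finitely supported law, and later draw responses from that law. For (iii), we turn F-TiME into a hard random response, as in the no-regret proof of the minimax theorem \cite{FS99}.

\subsection{Negative results for losses without countable covers}

\begin{theorem}\label{thm:lower2}
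Let $\ell$ be bounded and let $\cA,\cY$ be standard Borel. If CD fails, then $\solar\subset\sdv$. If $\sigma$-F-TiME fails, then $\solar\subset\afs$.
\end{theorem}

\noindent\textbf{Proof sketch.} We want a comparator whose value at a new instance is hard to compete with, even given its values at all other instances. The difficulty is that the comparator must be one measurable function, so its values cannot be chosen independently.

We may assume ME. We first show that ME forces every hard finite game to have a countable witness, which makes hardness an analytic property. Lecomte's dichotomy then gives either the desired countable cover or a map $u:\N^\N\to\cP$ with the following property. After a suitable prefix, varying a single digit of $z$ makes $u(z)$ range over a hard set of actions.

We take the comparator $u\circ\varphi$, where $\varphi$ is a generic continuous map from the Cantor space to $\N^\N$. If the learner did well for a nonmeager set of maps $\varphi$, it would do well for every choice of that digit as a function of the instance. The adversary could then play a separate game at each new instance and choose the digit afterwards, which is a contradiction.

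\subsection{The complete characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives the rule in rows 1--6. In row 2, D fails, so $\solar\subset\smv$. In row 3, F-TiME fails, so $\solar\subset\cs$. These rows use only Theorem~\ref{thm:lower1}, and under CD no later row is reached.

In row 4, CD fails, so $\solar\subset\sdv$. In row 5, both F-TiME and CD fail, so $\solar\subset\cs\cap\sdv$. In row 6, $\sigma$-F-TiME fails, so $\solar\subset\afs$. In row 7, ME fails, so $\solar=\emptyset$.
\end{proof}

\section{Adversarial universal learning with moment constraint}\label{sec:unbounded}

For Theorem~\ref{thm:unbounded} we adapt the truncation strategy of \cite[Section 7]{BJ23}. Fix $y_0\in\cY_1$. Let $Y_t^M=Y_t$ if $Y_t\in\cY_M$, and $Y_t^M=y_0$ otherwise. Expert $M$ runs the rule for $\ell_M$ on the responses $Y^M_t$ and applies $\kappa_M$ to its prediction. The experts are combined by exponential weights.

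\begin{remark}\label{rem:ball}
Theorem 3.3 of \cite{BJ23} states that $\solar=\cs$ as soon as some ball fails F-TiME. If predictions in that ball are confined to it, this needs the correction made in Corollary~\ref{cor}(b), because the learner may predict outside the ball.

To see this, let $S$ consist of the integers and the finite sets of integers, and let $\cY=S\cup\{o,b\}$. Put $\rho(k,F)=3/2$ when $k\in F$, and let other distinct points of $S$ be at distance $2$. For $s\in S$ put $\rho(o,s)=7/4$ and $\rho(b,s)=1$, and put $\rho(o,b)=2$. Nonzero distances lie in $[1,2]$, so $\rho$ is a metric. Take $\ell=\rho$.

The set $S\cup\{o\}$ is a ball around $o$. Any distribution on it has loss above $13/8$ on all large enough integers. The set of integers played has loss $3/2$ on each of them, so this ball fails F-TiME.

On the other hand, the equal mixture $m$ of $o$ and $b$ is at least as good as $s\in S$ on every response other than $s$. Run exponential weights for $n$ rounds over $o$, $b$, $m$ and the $n$ experts ``play $m$ through round $t$, then play $y_t$''. The regret is $O(\sqrt{n\ln n})$ against every point. So $\cY$ satisfies F-TiME and $\solar=\smv$.
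\end{remark}

\section{Open research directions}\label{sec:open}

For Borel rules and a general Borel loss in row 5, we have shown only that $\afs\subset\solar\subset\cs\cap\sdv$, with the upper class attained by a u.m.\ rule. We do not know whether the restriction to Borel rules can produce a class strictly between the two. Unbounded losses that cannot be clipped also remain open. Finally, the responses in our lower bounds ignore the learner's draws but may depend on the whole instance sequence. Weaker adversaries might lead to a different classification.

\begin{thebibliography}{BHM+21}
\bibitem[Bla22]{Bla22} M. Blanchard. Universal online learning: an optimistically universal learning rule. COLT, 2022.
\bibitem[BC22]{BC22} M. Blanchard and R. Cosson. Universal online learning with bounded loss: reduction to binary classification. COLT, 2022.
\bibitem[BCH22]{BCH22} M. Blanchard, R. Cosson and S. Hanneke. Universal online learning with unbounded losses: memory is all you need. ALT, 2022.
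\bibitem[BHJ22]{BHJ22} M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
\bibitem[BHJ23]{BHJ23} M. Blanchard, S. Hanneke and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.
\bibitem[BJ23]{BJ23} M. Blanchard and P. Jaillet. Universal regression with adversarial responses. \emph{Ann. Statist.}, 2023. Numbering follows arXiv:2203.05067.
\bibitem[BHM+21]{BHM21} O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. STOC, 2021.
\bibitem[CL06]{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[FS99]{FS99} Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29, 1999.
\bibitem[Han21]{Han21} S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{JMLR} 22(130), 2021.
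\bibitem[Han22]{Han22} S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. ALT, 2022.
\bibitem[HW24]{HW24} S. Hanneke and H. Wang. A theory of optimistically universal online learnability for general concept classes. NeurIPS, 2024.
\bibitem[HW26]{HW26} S. Hanneke and H. Wang. Universal multiclass transductive online learning. arXiv:2605.30479.
\bibitem[Kec95]{Kec95} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[KST99]{KST99} A. Kechris, S. Solecki and S. Todorcevic. Borel chromatic numbers. \emph{Adv. Math.} 141, 1999.
\bibitem[Lec09]{Lec09} D. Lecomte. A dichotomy characterizing analytic digraphs of uncountable Borel chromatic number in any dimension. \emph{Trans. Amer. Math. Soc.} 361:4181--4193, 2009.
\bibitem[Lu23]{Lu23} Z. Lu. When is inductive inference possible? arXiv:2312.00170.
\bibitem[RST23a]{RST23a} V. Raman, U. Subedi and A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816.
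\bibitem[RST23b]{RST23b} V. Raman, U. Subedi and A. Tewari. Online learning with set-valued feedback. arXiv:2306.06247.
\bibitem[SC08]{SC08} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Sto77]{Sto77} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:upper}}

Divide time into consecutive epochs of lengths $1,2,\dots$, and put $k_t=\lceil j^{1/4}\rceil$ during epoch $j$. Then $k_t\to\infty$ and $k_t=O(t^{1/8})$.

\begin{lemma}\label{lem:hedge}
Fix $C>0$. There are probability vectors $\pi_t$ on $\{1,\dots,k_t\}$, Borel functions of the earlier losses, such that for all losses $l_{t,i}\in[0,Ck_t]$ and every $i$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T:\,k_t\ge i}\big(\langle\pi_t,l_t\rangle-l_{t,i}\big)\le0.
\]
\end{lemma}
\begin{proof}
Restart exponential weights in each epoch. With $k=\lceil j^{1/4}\rceil$, the regret on any initial part of epoch $j$ is at most $Ck\sqrt{(j/2)\ln k}=o(j)$, by \cite[Theorem 2.2]{CL06}. Sum over the epochs.
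\end{proof}

Put $\hat d(B)=\limsup_T|B\cap\X_{\le T}|/T$. The next lemma is essentially contained in \cite{Han21,BHJ22}. We include a proof.

\begin{lemma}\label{lem:approx}
Let $h^*:\cX\to\N$ be measurable. Under CS, almost surely $\inf_{h\in\cH}\hat\mu(h\ne h^*)=0$. Under SMV, almost surely $\inf_{h\in\cH}\hat d(h\ne h^*)=0$.
\end{lemma}
\begin{proof}
Let $\nu$ be $\E\hat\mu$ in the first case and $\E\hat d$ in the second. It is monotone and finitely subadditive. Suppose that $\nu(B_k)\to0$ whenever $B_k\downarrow\emptyset$. Then the sets $B$ with $\inf_{G\in\mathcal B_0}\nu(B\triangle G)=0$ form an algebra closed under increasing unions, so they include all Borel sets. Approximating finitely many level sets of $h^*$ gives $\inf_h\nu(h\ne h^*)=0$, and the conclusion follows.

It remains to prove this continuity for $\E\hat d$ under SMV. If it fails, there are $B_k\downarrow\emptyset$ and $c,\beta>0$ such that, with probability at least $3\beta$, $\hat d(B_k)>c$ for all $k$. Choose $t_k$ so that, with probability at least $2\beta$, some $T\in[k,t_k]$ has $|B_k\cap\X_{\le T}|>cT$. Choose finite measurable partitions $\Pi_k$, each refining the last, such that $\Pi_k$ separates the points of $\X_{\le t_k}$ with probability at least $1-\beta$.

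Cut each $B_k\setminus B_{k+1}$ along $\Pi_k$, and add the cell $\cX\setminus B_1$. In this partition, two points of $B_k$ that are separated by $\Pi_k$ lie in different cells. So for every $k$, with probability at least $\beta$, more than $cT$ cells are visited by some time $T\ge k$. This contradicts SMV.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $f$ and $\eps$. In (i)--(v), by Lemma~\ref{lem:hedge}, it suffices to show that the infimum of $\limsup_T\Reg_T(f)/T$ over the experts of tolerance $\eps$ is at most $2\eps$. This is immediate in (i).

In (ii), (iii) and (v), the index $k$ of the cell $A_k$ containing $a$ is a u.m.\ function of $a$. It agrees with a measurable function almost everywhere for the laws of all the $f(X_t)$. Hence there is a measurable $h^*$ such that almost surely $f(X_t)\in A_{h^*(X_t)}$ for all $t$. In (iv), take $h=h^*$ constant.

In (iii)--(v), let $n_h$ be the largest horizon used by expert $h$. A completed block at an instance where $h=h^*$ costs at most $\eps$ per round, and each instance has at most one unfinished block. Therefore
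\[
\Reg_T(f)\le\eps T+|\{t\le T:h(X_t)\ne h^*(X_t)\}|+(n_h-1)|\X_{\le T}|.
\]
The last term is zero in (iii), and is $o(T)$ under SDV. The middle term is zero in (iv), and Lemma~\ref{lem:approx} controls it under CS.

In (ii), at most $T/K$ instances receive more than $K$ visits by time $T$. Hence
\[
\Reg_T(f)\le\eps T+K\,|\{h\ne h^*\}\cap\X_{\le T}|+nT/K.
\]
We have $n/K\le\eps$, and Lemma~\ref{lem:approx} controls the middle term.

In (vi), each instance in $\X_{\le m}$ contributes at most $o(T)$, by ME. So $\limsup_T\Reg_T(f)/T\le\hat\mu(\cX\setminus\X_{\le m})$, which tends to zero.

All the exceptional events above depend only on $\X$. \qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower1}}

\paragraph{Part (i).} Suppose $(p_t)$ is universally consistent under $\X$. Put $g(y_{<t})=\E\,p_t(X_{\le t},y_{<t})$. Apply consistency to deterministic responses and constant comparators. Fatou's lemma shows that $g$ witnesses ME.

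\paragraph{Part (ii).} We need a weighted form of the failure of F-TiME, in the spirit of \cite[Lemma 5.7]{BJ23}.

\begin{lemma}\label{lem:weights}
Suppose that no finite-horizon rule $2\eps$-covers $\cA$. For every $n$-round rule $g$ and all weights $\lambda_1,\dots,\lambda_n\ge0$ with positive sum, there are $y_1,\dots,y_n$ and $a$ with
\[
\sum_k\lambda_k\big[\ell(g(y_{<k}),y_k)-\ell(a,y_k)\big]>\eps\sum_k\lambda_k.
\]
\end{lemma}
\begin{proof}
Suppose not, and normalize the sum of the weights to one. At time $t$, play $\sum_k\lambda_k\,g(y_{t-k+1},\dots,y_{t-1})$, using a fixed response for nonpositive indices. The regret over $L$ rounds is a sum of weighted regrets over windows of length $n$. Each complete window contributes at most $\eps$. There are at most $2n$ incomplete windows, each contributing at most $1$. The total is at most $2\eps L$ for large $L$, a contradiction.
\end{proof}

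Fix such an $\eps$, a process $\X\notin\cs$ and a rule $(p_t)$. There are sets $B_k\downarrow\emptyset$, a number $c\in(0,1)$ and an event $E_0\in\sigma(\X)$ of positive probability on which $\hat\mu(B_k)>c$ for all $k$.

Start with $t_0=0$ and $k_1=1$. For $m\ge1$, choose $t_m>t_{m-1}$ and then $k_{m+1}>k_m$ so that each of the following fails on a subset of $E_0$ of probability at most $2^{-m-2}\Pb(E_0)$:
\begin{itemize}
\item for some $T\in(mt_{m-1},t_m]$, the set $B_{k_m}$ is visited at least $cT$ times by time $T$;
\item $\X_{\le t_m}\cap B_{k_{m+1}}=\emptyset$.
\end{itemize}
The event $E\subset E_0$ on which all these statements hold has positive probability. We condition on $E$, and use a fixed response off $E$.

Let $D_0=\cX\setminus B_1$ and $D_m=B_{k_m}\setminus B_{k_{m+1}}$. These sets partition $\cX$. During stage $m$, meaning the times in $(t_{m-1},t_m]$, the process stays in $D_0\cup\dots\cup D_m$, and it has not visited $D_m$ earlier. Let $T_m$ be the first $T$ as above. Let $N_m\ge cT_m$ be the number of visits to $D_m$ by time $T_m$.

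Put $\delta=c\eps/4$. We construct finitely supported laws $\nu_m$ on $\cY$ and actions $a_m$ that minimize $\int\ell(a,y)\,d\nu_m(y)$ to within $\delta$. The law $\nu_0$ is arbitrary. In stage $m$, at a visit to $D_j$ with $j<m$, draw $Y_t\sim\nu_j$ independently of $\X$ and the past. At the $k$-th visit to $D_m$, which occurs at a time $s_k$, use a deterministic response $y_k$ chosen as follows. For $k\le t_m$ define
\[
\lambda_k=\E\frac{\one[k\le N_m]}{T_m},\qquad\lambda_k\,g(y_{<k})=\E\left[\frac{\one[k\le N_m]}{T_m}\,p_{s_k}\right],
\]
with $g$ arbitrary when $\lambda_k=0$. The last expectation depends measurably on $y_{<k}$ and does not involve the later $y$'s. So $g$ is a $t_m$-round rule. Also $\sum_k\lambda_k\ge c$. Choose the $y_k$ by Lemma~\ref{lem:weights}, and let $\nu_m$ put mass proportional to $\lambda_k$ on $y_k$.

Let $f=a_m$ on $D_m$ for each $m$. The visits to $D_m$ contribute at least $c(\eps-\delta)$ to $\E[\Reg_{T_m}(f)/T_m]$. Every other round of stage $m$ has expected regret at least $-\delta$ given $\X$. Earlier stages contribute at least $-1/m$. Therefore
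\[
\E[\Reg_{T_m}(f)/T_m]\ge c\eps/2-1/m.
\]
By Fatou's lemma, the rule is not consistent.

\paragraph{Part (iii).} Suppose that D fails at tolerance $2\eps$ and that $\X\in\solar\setminus\smv$. Since $\cs\subset\smv$, part (ii) shows that F-TiME holds.

Put $b(y)=\inf_a\ell(a,y)$. Every $p\in\cP$ has a response $y$ with $\ell(p,y)>b(y)+2\eps$. Play such responses against an $n$-round rule that $\eps$-covers $\cA$. The resulting $y_1,\dots,y_n$ satisfy
\begin{equation}\label{eq:mixed}
\frac1n\sum_{j\le n}\big[\ell(a,y_j)-b(y_j)\big]\ge\eps\qquad\text{for all }a\in\cA.
\end{equation}

Take a countable measurable partition and $c>0$ such that, with positive probability, more than $cT$ cells are visited by time $T$ for infinitely many $T$. Choose $a_j$ with $\ell(a_j,y_j)\le b(y_j)+c\eps/2$. Give each cell an independent uniform index $J\in\{1,\dots,n\}$, independent of $\X$. On that cell use the response $y_J$ and the comparator $a_J$.

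Condition on $\X$. The quantity $\ell(p_t,Y_t)-b(Y_t)$ is nonnegative. By \eqref{eq:mixed}, its expectation is at least $\eps$ at the first visit to a cell. On the event above, Fatou's lemma gives $\E[\limsup_T\Reg_T(f)/T\mid\X]\ge c\eps/2$. However, for each fixed choice of the indices, consistency makes this limit superior nonpositive almost surely. This contradicts Fubini's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

By Theorem~\ref{thm:lower1}(i), we may fix a Borel rule $g$ that witnesses ME. By Fatou's lemma, the ME inequality also holds against every $p\in\cP$. Give $\cA$ and $\cY$ compatible Polish topologies. Then $\cP$ is Polish and $\ell$ is Borel on $\cP\times\cY$.

A real function $W$ is \emph{upper semianalytic} if every set $\{W>r\}$ is analytic. We use the following standard facts \cite{Kec95}.
\begin{itemize}
\item Analytic sets are closed under countable unions, countable intersections and projections. They are u.m.\ and have the Baire property.
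\item Compositions of u.m.\ maps are u.m. A Baire measurable map between Polish spaces agrees with a Borel map on a comeager set.
\item An analytic subset of a product has a selector, defined on its projection, that is measurable for the $\sigma$-algebra generated by analytic sets (Jankov--von Neumann).
\end{itemize}
Put $Z=\N^\N$, and write $si\gamma$ for the concatenation of a finite word $s$, a digit $i$ and a sequence $\gamma$.

\begin{theorem}[{\cite[Theorem 1.6]{Lec09}}]\label{thm:lecomte}
There are a dense $G_\delta$ set $G\subset Z$ and a set $S$ of finite words, such that every finite word is a prefix of a word in $S$, with the following property. For every Polish space $P$ and analytic $H\subset P^\N$, exactly one of these statements holds.
\begin{enumerate}
\item[(a)] $P$ has a countable partition into Borel sets $B$ with $B^\N\cap H=\emptyset$.
\item[(b)] Some continuous $u:G\to P$ satisfies $(u(si\gamma))_{i\in\N}\in H$ whenever $s\in S$ and $si\gamma\in G$ for all $i$.
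\end{enumerate}
\end{theorem}

\subsubsection{Step 1: countable witnesses}

For nonempty $\Lambda\subset\cY$ and bounded $W:\cY\to\mathbb R$, put
\[
\val_\Lambda(W)=\inf_{p\in\cP}\sup_{y\in\Lambda}\big[\ell(p,y)+W(y)\big].
\]
No minimax theorem is available for this game, and the next lemma replaces it.

\begin{lemma}\label{lem:val}
\begin{enumerate}
\item[(a)] We have $\val_\Lambda(W)>r$ if and only if there are a rational $r'>r$ and a sequence $(y_k)$ in $\Lambda$ with $\ell(g(y_{<k}),y_k)+W(y_k)>r'$ for all $k$.
\item[(b)] Let $W(h,y)$ be bounded and upper semianalytic, with $h$ in a standard Borel space. Let $\Lambda_h\ne\emptyset$ be the sections of a Borel set. Then $h\mapsto\val_{\Lambda_h}(W(h,\cdot))$ is upper semianalytic.
\item[(c)] For such a $W$ and any $\theta>0$, some u.m.\ map $h\mapsto p(h)\in\cP$ satisfies
\[
\ell(p(h),y)+W(h,y)\le\val_\cY(W(h,\cdot))+\theta\qquad\text{for all }h,y.
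\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the value exceeds $r$, take $r'$ strictly between the two and choose the $y_k$ recursively. Conversely, fix $p$. By ME, some $k$ has $\ell(g(y_{<k}),y_k)-\ell(p,y_k)<(r'-r)/2$. Then $\ell(p,y_k)+W(y_k)>(r+r')/2$.

(b) The condition in (a) is analytic in $h$.

(c) Let $\chi$ be a Jankov--von Neumann selector of $y$ for the analytic set
\[
\{(h,p,b,y):\ell(p,y)+W(h,y)>b\}.
\]
Put $b(h)=\val_\cY(W(h,\cdot))+\theta$. Define $y_k=\chi(h,g(y_{<k}),b(h))$ for as long as this triple lies in the domain of $\chi$. By (a), the recursion stops at some finite $k$. Let $p(h)=g(y_{<k})$ for that $k$. Every step is u.m.
\end{proof}

For nonempty $B\subset\cP$ and $\Lambda\subset\cY$ and a horizon $n$, define $V$ on response histories by
\[
V(y_1,\dots,y_n)=\sup_{q\in B}\Big(-\sum_{t\le n}\ell(q,y_t)\Big),\qquad V(h)=\val_\Lambda\big(y\mapsto V(hy)\big)\quad(|h|<n).
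\]
Put $v_n(B,\Lambda)=V(\emptyset)$. These values are nondecreasing in $B$ and in $\Lambda$.

\begin{lemma}\label{lem:game}
\begin{enumerate}
\item[(a)] If $v_n(B,\cY)>r$, then $v_n(B',\Lambda)>r$ for some countable $B'\subset B$ and countable $\Lambda\subset\cY$.
\item[(b)] When $B$ and $\Lambda$ are the ranges of sequences $\mathbf q$ and $\mathbf y$, the value $V(h)$ is upper semianalytic in $(\mathbf q,\mathbf y,h)$.
\item[(c)] If $B$ is analytic and $v_n(B,\cY)\le\eps n$, then a u.m.\ $n$-round rule $2\eps$-covers $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we prove the same statement for every $V(h)$ by backward induction. At length $n$, one element of $B$ suffices. At a shorter history, take $r'$ and $(y_k)$ from Lemma~\ref{lem:val}(a). Each inequality $V(hy_k)>r'-\ell(g(y_{<k}),y_k)$ persists for some countable $B_k$ and $\Lambda_k$. Take the unions of these sets, add the $y_k$ to the response set, and apply Lemma~\ref{lem:val}(a) again.

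Part (b) follows by induction from Lemma~\ref{lem:val}(b). The same induction shows in (c) that $V$ is upper semianalytic. Play the action of Lemma~\ref{lem:val}(c) with $\theta=\eps$ in each round. Telescoping gives $\sum_t\ell(p_t,y_t)+V(y_{\le n})\le2\eps n$.
\end{proof}

\subsubsection{Step 2: a family of hard games}

We treat the two statements together. Put $N=1$ if we are assuming that CD fails, and $N=\infty$ if we are assuming that $\sigma$-F-TiME fails. Fix $\eps>0$ such that the property fails at tolerance $3\eps$, and let $0<\delta\le\eps$. Call a pair $(B,\Lambda)$ \emph{hard} if
\[
v_n(B,\Lambda)>\eps n\quad\text{for all integers }1\le n\le N,\qquad v_1(\{q\},\Lambda)>-\delta\quad\text{for all }q\in B.
\]
The first requirement lets the adversary create regret. The second lets it keep that regret once the comparator has been chosen.

\begin{lemma}\label{lem:family}
There are a dense $G_\delta$ set $\Gamma\subset Z$ and Borel maps $u:Z\to\cP$ and $\eta_{s,k}:Z\to\cY$, for $s\in S$ and $k\in\N$, such that for all $s\in S$ and $\gamma\in\Gamma$ the pair
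\[
B_{s,\gamma}=\{u(si\gamma):i\in\N\},\qquad\Lambda_{s,\gamma}=\{\eta_{s,k}(\gamma):k\in\N\}
\]
is hard.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:game}(b), the pairs $(\mathbf q,\mathbf y)$ whose ranges form a hard pair make up an analytic set. Let $H\subset\cP^\N$ be its projection. We first rule out alternative (a) of Theorem~\ref{thm:lecomte}. Suppose that $(B_k)$ is such a partition.

Write $v(q)=v_1(\{q\},\cY)\le0$. The set $Q=\{q:v(q)>-\delta\}$ is analytic. If $B_k\cap Q$ is nonempty, then $v_n(B_k\cap Q,\cY)\le\eps n$ for some integer $n\le N$. Indeed, otherwise apply Lemma~\ref{lem:game}(a) for each $n$ and take unions. Then apply it to each singleton of the resulting countable set of actions, and enlarge the response set accordingly. This gives a hard pair of countable sets with actions in $B_k$, which is impossible. By Lemma~\ref{lem:game}(c), a u.m.\ $n$-round rule $g^k$ therefore $2\eps$-covers $B_k\cap Q$.

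Lemma~\ref{lem:val}(c) gives a u.m.\ map $a\mapsto q(a)$ with
\[
\ell(q(a),y)-\ell(a,y)\le v(a)+\delta/2\qquad\text{for all }y.
\]
For every $p\in\cP$ it follows that
\[
v(a)\le\sup_y\big[\ell(p,y)-\ell(a,y)\big]\le\sup_y\big[\ell(p,y)-\ell(q(a),y)\big]+v(a)+\delta/2.
\]
Hence $v(q(a))\ge-\delta/2$, so $q(a)\in Q$. The u.m.\ sets $A_k=\{a:q(a)\in B_k\}$ partition $\cA$, and $g^k$ $3\eps$-covers $A_k$. This contradicts the choice of $\eps$.

So alternative (b) holds. Extend $u$ by a constant outside $G$. For each $s\in S$, we have $(u(si\gamma))_i\in H$ for comeager many $\gamma$. Jankov--von Neumann selection gives a response sequence that completes the hard pair, as a Baire measurable function of $\gamma$. It agrees with a Borel function on a comeager set. Intersect these sets over $s$.
\end{proof}

For each $(s,k)$, consider the Borel map that deletes the first $|s|+1$ digits of $z$ and then applies $\eta_{s,k}$. Enumerate these maps as $\zeta_0,\zeta_1,\dots$. Then
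\begin{equation}\label{eq:list}
\Lambda_{s,\gamma}\subset\{\zeta_k(si\gamma):k\in\N\}\qquad\text{for every }i.
\end{equation}

\subsubsection{Step 3: the response mechanism}

Fix a rule $(p_t)$ and a process $\X$, with $\X\notin\sdv$ if $N=1$ and $\X\notin\afs$ if $N=\infty$. Call a time $t$ \emph{$m$-fresh} if $X_t\notin\X_{\le m}$ and $X_t$ has occurred at most $N$ times up to and including time $t$. In both cases there are $c\in(0,1)$ and an event $E\in\sigma(\X)$ of positive probability on which, for every $m$, the $m$-fresh times have upper density greater than $c$. Apply Step 2 with $\delta=c\eps/4$.

We work on $E$ and use a fixed response off $E$. Put $T_0=0$. Let $T_j$ be the least $T>jT_{j-1}$ such that at least $cT$ times up to $T$ are $T_{j-1}$-fresh.

A countable base of $\cX$ gives a measurable injection $\iota:\cX\to K:=\{0,1\}^\N$. Put $\xi_t=\iota(X_t)$. For a Borel map $\varphi:K\to Z$, put $z_t=\varphi(\xi_t)$ and define the responses in stages. Given the responses up to $T_{j-1}$, let
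\[
R_j(\varphi)=\sup_{(k_t)}\ \frac1{T_j}\sum_{T_{j-1}<t\le T_j}\big[\ell(p_t,\zeta_{k_t}(z_t))-\ell(u(z_t),\zeta_{k_t}(z_t))\big].
\]
Here the supremum is over tuples of integers, and $p_t$ is computed using the earlier responses and the responses $\zeta_{k_r}(z_r)$ for $T_{j-1}<r<t$. Use the first tuple, in a fixed enumeration, that comes within $1/j$ of the supremum.

We have $|R_j|\le1$. The variable $R_j$ and the responses up to $T_j$ are measurable functions of $\X$ and $(z_t)$, and they depend on $\varphi$ only through $z_1,\dots,z_{T_j}$.

\subsubsection{Step 4: a generic comparator}

Let $\Phi$ be the Polish space of continuous maps $K\to Z$, with the uniform metric.

Fix $j$. Consider the least depth at which the cylinders of $K$ separate the distinct points among $\xi_1,\dots,\xi_{T_j}$. Recording the cylinders of that depth splits $E$ into countably many events $E'$ of the following form. On $E'$, the times $T_{j-1}=m$ and $T_j=T$ are constant. There are fixed cylinders $U_1,\dots,U_T$ of a common depth, with $\xi_t\in U_t$, such that $U_r=U_t$ if and only if $X_r=X_t$.

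\begin{lemma}\label{lem:generic}
For each such $E'$ of positive probability, $\E[R_j(\varphi)\mid E']>c\eps/2$ for comeager many $\varphi\in\Phi$.
\end{lemma}
\begin{proof}
Throughout the proof we condition on $E'$, and fresh means $m$-fresh. The set of fresh times up to $T$ is deterministic.

The map $\varphi\mapsto\E R_j(\varphi)$ is Borel. If the lemma fails, the set $\{\varphi:\E R_j(\varphi)\le c\eps/2\}$ is therefore comeager in a nonempty open set. Every finite word extends to a word in $S$. So we may take this open set to be
\[
[\sigma]=\{\varphi:\varphi(\xi)\text{ begins with }\sigma(\xi)\text{ for all }\xi\in K\}
\]
for a locally constant $\sigma:K\to S$.

There are countably many locally constant maps $i:K\to\N$. For each of them, pointwise concatenation $\gamma\mapsto\sigma i\gamma$ is a homeomorphism of $\Phi$ onto an open subset of $[\sigma]$. Moreover, $\gamma(K)\subset\Gamma$ for comeager many $\gamma\in\Phi$. Indeed, if $O\subset Z$ is open and dense, the maps with range in $O$ form an open set by compactness. This set is dense, by approximation with locally constant maps. We can thus fix $\gamma\in\Phi$ with $\gamma(K)\subset\Gamma$ such that
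\begin{equation}\label{eq:alli}
\E R_j(\sigma i\gamma)\le c\eps/2
\end{equation}
for every locally constant $i$. Any Borel $i:K\to\N$ agrees with a locally constant map at $\xi_1,\dots,\xi_T$ with probability arbitrarily close to one. So \eqref{eq:alli} holds for every Borel $i$. We now construct an $i$ that violates it.

Call a cylinder \emph{new} if it occurs among $U_{m+1},\dots,U_T$ but not among $U_1,\dots,U_m$. For a new cylinder $U$, let $n_U\le N$ be its number of fresh visits up to $T$. These are its first $n_U$ visits, and $\sum_Un_U\ge cT$. Set $i=0$ outside the new cylinders. This already determines $z_1,\dots,z_m$, and hence the responses $Y_1,\dots,Y_m$ of Step 3.

Write $B_\xi=B_{\sigma(\xi),\gamma(\xi)}$ and $\Lambda_\xi=\Lambda_{\sigma(\xi),\gamma(\xi)}$. For $\xi$ in a new cylinder $U$, let $V_\xi$ be the value function of $(B_\xi,\Lambda_\xi)$ with horizon $n_U$. We define trial responses $Y'_{m+1},\dots,Y'_T$ in order. For $\xi\in U$ we maintain a history $h(\xi)$ and a number $L(\xi)$, initially empty and zero, such that
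\begin{equation}\label{eq:inv}
L(\xi)+V_\xi(h(\xi))>\eps n_U.
\end{equation}
This holds at the start because $(B_\xi,\Lambda_\xi)$ is hard. The choices below are u.m.\ in $\xi$ by Lemma~\ref{lem:game}(b), and we replace them by Borel versions almost everywhere. At time $t$, let $p_t$ be the learner's mixed action after the responses $Y_1,\dots,Y_m,Y'_{m+1},\dots,Y'_{t-1}$.

\emph{Fresh times.} Suppose $t$ is fresh and $U_t=U$. Let $\bar p(\xi)$ be a regular conditional law, given $\xi_t=\xi$, of an action drawn from $p_t$. By the definition of the value,
\[
V_\xi(h(\xi))\le\sup_{y\in\Lambda_\xi}\big[\ell(\bar p(\xi),y)+V_\xi(h(\xi)y)\big].
\]
So some $y\in\Lambda_\xi$ preserves \eqref{eq:inv} when we append $y$ to $h(\xi)$ and add $\ell(\bar p(\xi),y)$ to $L(\xi)$. Let $y(\xi)$ be the first such element, make these updates, and put $Y'_t=y(\xi_t)$. This response depends only on $\xi_t$, so
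\[
\E\,\ell(p_t,Y'_t)=\E\,\ell(\bar p(\xi_t),y(\xi_t)).
\]
After the last fresh visit to $U$, the history $h(\xi)=(y_1,\dots,y_{n_U})$ is complete. By \eqref{eq:inv}, some digit $i$ satisfies
\[
L(\xi)-\sum_{k\le n_U}\ell\big(u(\sigma(\xi)\,i\,\gamma(\xi)),y_k\big)>\eps n_U.
\]
Let $i(\xi)$ be the least such digit. All visits to $U$ have the same value of $\xi_t$. Their fresh visits therefore contribute expected regret at least $\eps n_U$ against $u(z_t)$.

\emph{Other times.} If $t$ is not fresh, then $i(\xi_t)$ has already been defined: either $U_t$ is not new, or $N=1$ and its only fresh visit has passed. Since $u(z_t)\in B_{\xi_t}$, hardness gives a response $y\in\Lambda_{\xi_t}$ with $\ell(p_t,y)-\ell(u(z_t),y)>-\delta$. Let $Y'_t$ be the first one.

This defines $i$. By \eqref{eq:list}, the trial responses are among the candidates in the supremum defining $R_j(\sigma i\gamma)$. Hence $\E R_j(\sigma i\gamma)\ge c\eps-\delta>c\eps/2$, which contradicts \eqref{eq:alli}.
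\end{proof}

\subsubsection{Step 5: conclusion}

There are countably many pairs $(j,E')$. By Baire's theorem, one $\varphi\in\Phi$ satisfies the inequality of Lemma~\ref{lem:generic} for all of them. Then $\E[R_j(\varphi)\mid E]\ge c\eps/2$ for every $j$.

Use the responses of Step 3 for this $\varphi$, and put $F=u\circ\varphi\circ\iota:\cX\to\cP$. Since $T_{j-1}<T_j/j$, we have $\Reg_{T_j}(F)/T_j\ge R_j(\varphi)-2/j$. By Fatou's lemma, $\limsup_T\Reg_T(F)/T>0$ with positive probability.

Finally, since $\cA$ is standard Borel, there is a Borel map $\psi:\cP\times[0,1]\to\cA$ such that $\psi(q,\cdot)$ sends Lebesgue measure to $q$. Put $f_r=\psi(F(\cdot),r)$. Then $\Reg_T(F)=\int_0^1\Reg_T(f_r)\,dr$. If the rule were consistent against every $f_r$, Fubini's theorem and Fatou's lemma would give $\limsup_T\Reg_T(F)/T\le0$ almost surely. So the rule is not universally consistent under $\X$. \qed

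\section{Remaining proofs for bounded losses}

\subsection{Proof of Proposition~\ref{prop:examples}}

Each response space is a Borel subset of the space of compact sets with the Hausdorff metric. The loss is Borel, and it is lower semicontinuous in $a$. We use three observations.

\emph{Small responses.} Suppose responses are finite. Let expert $(s,i)$ predict $0$ through round $s$. Afterwards it predicts the $i$-th smallest element of $y_s$, or $0$ if there is none. If $a$ first appears in a response at round $s$, then some expert $(s,i)$ loses at most $1$ more than $a$. If $a$ never appears, no expert does worse than $a$. Lemma~\ref{lem:hedge} therefore gives ME. Now run exponential weights for $n$ rounds over the experts with $s\le n$ and $i\le k$. The regret is at most $1+\sqrt{(n/2)\ln(kn)}$ against every action that belongs only to responses of size at most $k$.

\emph{Halving.} Suppose that every nonempty subset of some set of $2^n$ actions is a response. Respond with the half of that set to which the rule gives less mass, then with the lighter half of that half, and so on. The rule loses at least $n/2$, and one action loses nothing. So no $n$-round rule $\frac13$-covers this set.

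\emph{Singletons.} If $\{a\}$ is a response, a one-round rule that $\frac13$-covers $a$ puts mass at least $2/3$ on $a$. Hence D fails if two singletons are responses, and CD fails if all singletons are.

In row 1, the action $0$ has zero loss. In rows 2 and 3, CD holds: each rational covers itself, and the irrationals have loss identically one. The first observation gives F-TiME in rows 2 and 4, and ME in rows 5 and 6. Halving rules out F-TiME in row 3. The third observation rules out D in row 2, and CD in rows 4 and 5.

In row 5, an action in $(1/(k+1),1/k]$ belongs only to responses of size at most $k$, and $0$ covers itself. This gives $\sigma$-F-TiME with Borel rules. Halving inside $[0,2^{-n}]$ rules out F-TiME.

In row 6, halving shows that a finite-horizon rule $\frac13$-covers only finitely many actions. So $\sigma$-F-TiME fails, and with it D, CD and F-TiME.

In row 7, choose two disjoint nondegenerate closed subintervals of the previous response, and respond with the one that receives less mass. The rule loses at least $1/2$ per round, while a point of the intersection loses nothing. So ME fails. By Theorem~\ref{thm:lower1}(i), $\solar=\emptyset$, and Theorem~\ref{thm:upper} then excludes rows 1--4 as well.

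To separate the classes, let $(U_k)$ be i.i.d.\ uniform on $[0,1]$.
\begin{itemize}
\item A constant process lies in $\afs$.
\item The process $U_{\lceil\sqrt t\rceil}$ lies in $(\cs\cap\sdv)\setminus\afs$. Its relative frequencies converge to Lebesgue measure by Kolmogorov's strong law.
\item The process $U_t$ lies in $\cs\setminus\sdv$, and $1/\lceil\sqrt t\rceil$ lies in $\sdv\setminus\cs$.
\item The process $1/t$ is not in $\smv$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:semi}}

\paragraph{Part (a).} Fix $\eps>0$. By upper semicontinuity, the set $D_p$ of actions $\eps$-covered by $p\in\cP$ is closed. Let $O$ be the union of all open sets that are contained in a countable union of sets $D_p$. By the Lindel\"of property, $O$ itself is contained in such a union. If $O=\cA$ for every $\eps$, then CD holds.

Otherwise, for some $\eps$, the closed set $F=\cA\setminus O$ is nonempty. No nonempty relatively open subset of $F$ is contained in a single $D_p$. Given a mean-estimation rule $g$, we can therefore choose recursively responses $y_t$ and nonempty relatively open sets $O_t\subset F$ with the following properties. The closure of $O_t$ lies in $O_{t-1}$, the diameter of $O_t$ in a complete metric is at most $1/t$, and
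\[
\ell(a,y_t)<\ell(g(y_{<t}),y_t)-\eps\qquad\text{for all }a\in O_t.
\]
The point of $\bigcap_tO_t$ shows that $g$ does not witness ME. This proves that ME implies CD. Now apply Theorem~\ref{thm:main} if CD holds, and Theorem~\ref{thm:lower1}(i) otherwise.

\paragraph{Part (b).} It suffices to obtain a Borel rule in Lemma~\ref{lem:game}(c), since that is the only source of non-Borel rules in the proof of Theorem~\ref{thm:lower2}. Here $\cP$ is compact, and each $\ell(\cdot,y)$ is lower semicontinuous on $\cP$.

We construct Borel maps $p_t$ inductively so that $\sum_{s\le t}\ell(p_s,y_s)+V(y_{\le t})\le\eps n$ for all responses. For $h=y_{<t}$, put $r(h)=\eps n-\sum_{s<t}\ell(p_s,y_s)$, a Borel function with $V(h)\le r(h)$. By compactness, the closed set
\[
J(h)=\{p:\ell(p,y)+V(hy)\le r(h)\text{ for all }y\}
\]
is nonempty. We need a Borel selector of $J$.

Let $F\subset\cP$ be closed. By compactness, $J(h)\cap F=\emptyset$ if and only if there are finitely many responses $y^j$ and rationals $b_j<V(hy^j)$ such that no $p\in F$ satisfies $\ell(p,y^j)+b_j\le r(h)$ for all $j$. This last condition is Borel in $(h,(y^j))$, because a Borel set with compact sections has a Borel projection \cite[Theorem 18.18]{Kec95}. Hence $\{h:J(h)\cap F\ne\emptyset\}$ is coanalytic.

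By Novikov's separation theorem \cite[Theorem 28.5]{Kec95}, a Borel set covered by finitely many coanalytic sets splits into Borel pieces, each contained in one of them. Apply this repeatedly to finite closed covers of shrinking diameter. We obtain nested closed sets $F_k(h)$, each a Borel choice from a finite list, that meet $J(h)$ and have diameter at most $2^{-k}$. Their common point is the required selector. \qed

\section{Proofs for Section~\ref{sec:unbounded}}

\subsection{Proof of Theorem~\ref{thm:unbounded}}

The seven classes are closed under intersection, so $\cC$ is one of them.

Suppose a rule is universally consistent under $\X$ for $\ell$. Responses in $\cY_M$ are empirically integrable, and on them $\ell(\kappa_M\hat a_t,Y_t)\le\ell(\hat a_t,Y_t)$. Comparing with $\kappa_M\circ f$ shows that the same rule is universally consistent for $\ell_M$. By Theorem~\ref{thm:main}, $\X\in\cC(\ell_M)$ for every $M$.

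Conversely, let $\X\in\cC$ and fix $f$. Let $q^M_t$ be the mixed action of expert $M$ from Section~\ref{sec:unbounded}. Theorem~\ref{thm:upper} holds for all response sequences simultaneously. So almost surely, for every $M$,
\begin{equation}\label{eq:expert}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big[\ell(q_t^M,Y_t^M)-\ell(\kappa_Mf(X_t),Y_t^M)\big]\le0.
\end{equation}
For $M\le k_t$, put $l_{t,M}=\ell(q_t^M,Y_t)\one[w(Y_t)\le k_t]$. By \eqref{eq:clip}, this lies in $[0,Ck_t]$. Our rule plays $\sum_M\pi_t(M)q^M_t$, with the weights of Lemma~\ref{lem:hedge}.

Rounds with $w(Y_t)>k_t$ cost at most $Cw(Y_t)$ each. Their total cost is $o(T)$, by empirical integrability and $k_t\to\infty$. The variables
\[
\ell(\hat a_t,Y_t)\one[w(Y_t)\le k_t]-\langle\pi_t,l_t\rangle
\]
are martingale differences bounded by $Ck_t=O(t^{1/8})$, so their sum is $o(T)$ almost surely. Finally, \eqref{eq:clip} and $\ell\ge0$ give
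\begin{align*}
l_{t,M}&\le\ell(q_t^M,Y_t^M)+Cw(Y_t)\one[w(Y_t)>M],\\
\ell(\kappa_Mf(X_t),Y_t^M)&\le\ell(f(X_t),Y_t)+Cw(Y_t)\one[w(Y_t)>M].
\end{align*}
Combine these bounds with Lemma~\ref{lem:hedge} and \eqref{eq:expert}. The long-run average excess loss is at most $2C\tau(M)$ for every $M$. Letting $M\to\infty$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) Let $\kappa_M$ be the projection onto $[-M^{1/\alpha},M^{1/\alpha}]$. Then \eqref{eq:clip} holds with $C=2^\alpha$. The functions $\ell_M(a,\cdot)$ form a totally bounded set in the uniform norm. Finite nets give CD, and exponential weights over these nets give F-TiME. Property D fails, since no mixed action has arbitrarily small loss on both responses $0$ and $1$. So every $\ell_M$ is in row 2.

(b) Let $\kappa_Ma=a$ if $\rho(a,y_0)\le2M^{1/\alpha}$, and $\kappa_Ma=y_0$ otherwise. The triangle inequality gives \eqref{eq:clip} with $C=3^\alpha$. The map $a\mapsto\ell(a,\cdot)$ is continuous for the uniform norm on $\cY_M$, so separability gives CD for every $\ell_M$. Property D fails as soon as $\cY_M$ contains two points.

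By the first inequality in \eqref{eq:clip}, $\ell_M$ satisfies F-TiME exactly when $\ell$ does with responses in $\cY_M$ and actions in $\cY$. Each $\cY_M$ is a ball, and every ball is contained in some $\cY_M$. Theorem~\ref{thm:unbounded} now gives $\smv$ if F-TiME holds for every $M$, and $\cs$ otherwise. \qed

\end{document}
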